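# On the Hardness of Stable Joint Plans: A Proof with One Transition Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Tennenholtz proved that deciding whether a two-agent system has a stable joint plan is NP-complete, provided the initial configuration is known and there are polynomially many configurations and actions. We give a simpler, self-contained proof. It reduces from Clique, applies the same transition rule at every step, and needs no mechanism for detecting deviations. It also shows that hardness persists when one agent and the environment have a single state each and the other agent has two actions.

## 1 Introduction

*Stability* asks two things of a joint plan. The plan must reach its goal, and neither agent may be able to spoil the goal without the other noticing. Tennenholtz (1997) introduced this notion and showed that it makes planning NP-complete in systems where ordinary planning is a graph search. That result, his Theorem 4.2, is the subject of this note.

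The only earlier proof we know is the original reduction from 3-SAT, which has three stages. First, agent 2 either completes the goal or deviates by selecting a clause. Next, agent 1 spells out a truth assignment, and a satisfying literal sends a deviator to an exposed state. Finally, agent 1 performs an observation action whose two outcomes reveal whether that state was entered. The goal is reached in the first step, and the rest of the plan is an audit.

We dispense with the audit. An agent with only one state notices nothing, so its part of a stable plan must succeed against every behavior of its partner. This requirement is already hard to meet. Picture a dispatcher who calls out $k$ vertices of a graph to a robot that the dispatcher cannot see. Each vertex called must be adjacent to the robot's position, and the robot then either moves there or stays put. The robot could be standing on any vertex called earlier, so the calls must form a clique.

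The ingredients have precedents. Hardness of acting without observations is known for unobserved Markov decision processes (Papadimitriou & Tsitsiklis 1987) and for short reset sequences (Eppstein 1990). Storing one nondeterministically chosen symbol for later comparison is a standard device for register automata (Kaminski & Francez 1994). The closest construction we know appears in Chistikov and Rino (2026). They express Clique as an intersection of $k-1$ automata, each of which checks one vertex of a list against all later vertices. In our system the deviating agent chooses which of these checks is made. What we add is the use of this test to obtain stability against both agents from a single rule.

Section 2 fixes the model, Section 3 proves that stability can be checked in polynomial time, and Section 4 proves the theorem. The only external result used is the NP-completeness of Clique.

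## 2 The Model

The following definitions are those of Tennenholtz (1997).

**Definition 2.1:** A *system* consists of finite nonempty sets $S_1,S_2$ of agent states, $B$ of environment states, and $A_1,A_2$ of actions, together with a transition function
$$T:C\times A_1\times A_2\to C.$$
Here $C=S_1\times S_2\times B$ is the set of *configurations*. An *instance* is a system together with an initial configuration $c_0\in C$ and a goal $C_g\subseteq C$.

As in the original theorem, instances are *moderate*. This means that $|C|$, $|A_1|$ and $|A_2|$ are polynomial in the input size, so that $T$ and $C_g$ can be taken to be explicit tables.

A *joint plan* $P=(P_1,P_2)$ of length $\ell$ gives each agent a sequence of $\ell$ actions. Applying $T$ step by step produces its *run* $c_0,c_1,\dots,c_\ell$, which *reaches the goal* if some $c_t$ lies in $C_g$. The plan is *efficient* if its run reaches the goal and $\ell\le |C|$.

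A *deviation* by agent $i$ replaces $P_i$ with another sequence of length $\ell$, while the other agent $j$ keeps $P_j$. It is *harmful* if the resulting run does not reach the goal. Agent $j$ sees only its own states, so it *detects* the deviation exactly when its sequence of states differs from the one in the prescribed run.[^1]

**Definition 2.2:** A joint plan is *stable* if it is efficient and every harmful deviation by either agent is detected by the other.

[^1]: These are the meanings of deviation and detection used in Tennenholtz's Detection Algorithm. An adaptive deviator gains nothing, because $T$ is deterministic and $P_j$ is fixed.

## 3 Checking a Given Plan

To check stability, we track where a deviator can take the system while avoiding both the goal and detection. This is ordinary layered reachability, and it is a forward version of the test in Section 3 of Tennenholtz (1997).

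**The Stability Test:**

1. Compute the run $c_0,\dots,c_\ell$ of $P$, and reject if $P$ is not efficient.

2. For each choice of a deviator $i$, with $j$ the other agent, let $Q_t$ be the set of non-goal configurations in which $j$ has the same state as in $c_t$. Put $R_0=\{c_0\}\cap Q_0$. For $t=1,\dots,\ell$, let $R_t$ consist of the members of $Q_t$ that are reached in one step from $R_{t-1}$ by the $t$-th action of $P_j$ and some action of $i$.

3. Accept if $R_\ell$ is empty for both choices of $i$, and reject otherwise.

**Theorem 3.1:** *On moderate instances, the test takes polynomial time and accepts exactly the stable joint plans.*

**Proof:** By induction on $t$, the set $R_t$ consists of the endpoints of those $t$-step runs in which $j$ follows $P_j$, sees the prescribed states, and no goal configuration occurs. The prescribed run of an efficient plan does contain a goal configuration. Hence $R_\ell$ is nonempty exactly when $i$ has a harmful, undetected deviation. Step 2 evaluates $T$ at most $\ell\,|C|\,(|A_1|+|A_2|)$ times, and $\ell\le|C|$. ∎

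## 4 Hardness without Detection

**Definition 4.1:** The *stable joint plan problem* (SJPP) asks whether a given moderate instance has a stable joint plan.[^2]

We reduce from Clique, which is NP-complete (Karp 1972). Its input is an undirected graph $G=(V,E)$ without loops and an integer $k$ with $1\le k\le |V|$. The question is whether $G$ has $k$ pairwise adjacent vertices.

**Theorem 4.2:** *SJPP is NP-complete. It remains so when $|S_1|=|B|=1$ and $|A_2|=2$.*

**Proof:** A stable joint plan has length at most $|C|$ and can be checked by Theorem 3.1, so SJPP is in NP.

Given $G$ and $k$, add a new vertex $r$ adjacent to every vertex of $V$. Give agent 1 and the environment one state each, so that a configuration is just a state of agent 2. This state is either a failure state $\bot$ or a pair $(t,u)$, with a *counter* $t\in\{0,\dots,k\}$ and a *position* $u\in V\cup\{r\}$. The initial configuration is $(0,r)$, and the goal consists of the pairs with counter $k$. No action changes $\bot$ or a goal configuration. Let $A_1=V$ and $A_2=\{\mathit{stay},\mathit{move}\}$, and for $t<k$ set

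$$
T\big((t,u),v,a\big)=
\begin{cases}
(t+1,u) & \text{if } u,v \text{ are adjacent and } a=\mathit{stay},\\
(t+1,v) & \text{if } u,v \text{ are adjacent and } a=\mathit{move},\\
\bot & \text{if } u,v \text{ are not adjacent.}
\end{cases}
$$

There are $(k+1)(|V|+1)+1$ configurations, and the tables can be written in polynomial time.

*A clique gives a stable plan.* Let $v_1,\dots,v_k$ be a clique of $G$. Prescribe $v_1,\dots,v_k$ to agent 1, and $\mathit{stay}$ at all $k$ steps to agent 2. If agent 1 complies, the position before step $t$ is one of $r,v_1,\dots,v_{t-1}$, all of which are adjacent to $v_t$. If agent 2 complies, the position is always $r$, which is adjacent to all of $V$. So the counter reaches $k$ whenever at least one agent complies. Since $k\le|C|$, the plan is efficient. It has no harmful deviation, so it is stable.

*A stable plan gives a clique.* Let $v_1,\dots,v_\ell$ be agent 1's part of a stable plan. The counter must reach $k$, so $\ell\ge k$. Agent 1 has one state and detects nothing. Stability therefore forces this sequence to reach the goal against every action sequence of agent 2, and hence never to enter $\bot$. Given $1\le p<q\le k$, let agent 2 move at step $p$ and stay at all other steps. The configuration before step $q$ is then $(q-1,v_p)$. Step $q$ does not lead to $\bot$, so $v_p$ and $v_q$ are adjacent, and in particular distinct. Thus $v_1,\dots,v_k$ is a clique of size $k$ in $G$. ∎

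[^2]: Tennenholtz phrases the problem as a search: output a stable plan or report that there is none. The proof covers this form too. The certificate is the plan itself, and any algorithm for the search problem decides Clique through the same reduction.

## 5 Discussion

The simplification comes from making harmful deviations impossible, where the original reduction arranges to expose them. The clause-selection stage, the exposed state, the observation action and its two outcome states all disappear. So do the restrictions on which actions are available in which states, and the need to keep acting after the goal is reached. The hardness argument uses just one fact about detection, namely that an agent with one state detects nothing.

The proof also adapts directly to several variants of the setting.

- **A single goal configuration.** The original reduction has $|C_g|=1$. Our goal configurations are absorbing, so they can be merged into one with no change to the argument.

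- **The goal must hold at the last step.** The reduction is unaffected, again because its goal configurations are absorbing. In the test, allow goal configurations in $Q_t$, and accept when $\ell\le|C|$ and $R_\ell\subseteq C_g$ for both deviators.

- **Any fixed number of agents, at least two.** Suppose that a harmful deviation by one agent must be detected by some other agent. For hardness, add agents with one state and one action. In the test, let $j$ stand for all the non-deviating agents together.

Finally, two actions for agent 2 are the fewest possible in the restricted form of Theorem 4.2, unless P = NP. If $|S_1|=|B|=|A_2|=1$, then agent 2 cannot deviate. It also sees the whole configuration, so it detects every harmful deviation by agent 1. Every efficient plan is then stable, and SJPP becomes graph reachability.
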